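# Conflicting Coupling Constraints in the Asynchronous Dual Proximal Gradient Method: Delay Bias and a Cube-Root Step-Size Law

Claude

*Autonomous unpublished manuscript*

**Summary.** In the dual proximal gradient method of Wang and Hu, each agent enforces its own interpretation of the coupling constraints, and the interpretations are assumed to be compatible. We determine what the asynchronous method does when they conflict. The multipliers then drift to infinity, and the natural target is the cheapest point of least violation. Communication delays convert the drift into a primal error. For non-increasing, non-summable step-size factors $\alpha_k$, we prove that the target is reached on every problem and under all bounded delays if and only if $\alpha_k=o(k^{-1/3})$. With constant step-sizes, an arbitrarily small conflict and delays of at most two can make the primal iterates unbounded. If each primal update reaches all its recipients simultaneously, the exact condition becomes $\alpha_k\to0$, and we find the sharp order of the error. We also characterize the delay patterns under which constant step-sizes converge, and we identify the limit. No constraint qualification or dual solution is assumed.

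## 1 Introduction

### 1.1 Background and Motivation

Wang and Hu [1] proposed a dual proximal gradient (DPG) method in which no agent needs to know the global constraint $Ax=b$. Agent $l$ keeps an interpretation $A^{(l)}x=b^{(l)}$ and a multiplier of its own. In their electricity market, for instance, five agents hold five rescaled copies of one balance equation.

This redundancy makes feasibility fragile. If two agents round a number differently or read different meters, their equations have no common solution, although each is harmless alone. The iteration can still be run. This paper asks: *what does the network compute when the interpretations conflict, and which delays and step-sizes does it then tolerate?*

The usual reason why delays are harmless is that the multipliers settle, so old and new values become indistinguishable. Under a conflict the multipliers never settle, and their large values must cancel in each agent's subproblem. Reading them at different instants spoils the cancellation.

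### 1.2 Literature Review

DPG methods are developed in [1, 2], and the bounded-delay model is treated in [3]. Bianchi et al. [4] prove convergence of dual ascent with link-dependent delays in both directions, assuming strict feasibility and equality constraints of full row rank. Step-sizes inversely proportional to the delay bound are available for delayed proximal gradient methods [5, 6]. These analyses need the minimized function to be bounded below, which fails for the dual objective under a conflict.

Infeasible problems have been studied without delays. Pazy [7] identified the drift of nonexpansive iterations. Iusem and De Pierro [8] obtained least-squares limits for a parallel projection method, the closest ancestor of the delay-free case below. Related results concern forward–backward splitting [9], Douglas–Rachford splitting [10] and primal–dual methods [11, 12]. Andrews et al. [13] show that inexact augmented Lagrangian methods with summable errors solve the closest feasible problem. Paeng et al. [14] identify the drift under randomized coordinate updates. Thus the least-violation target is not new. To our knowledge, its interaction with delays has not been studied.

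Our contributions are the following.

- We give necessary and sufficient step-size conditions for three classes of delays. For arbitrary bounded delays the condition is $k\alpha_k^3\to0$ (Theorem 3).
- For constant step-sizes, we characterize the delay schedules that give convergence on every problem, and those that also give the correct limit (Theorem 1).
- When primal updates are broadcast, we show that the delay error is amplified by at most a constant times $\sqrt{\min\{\text{dimension},\log K\}}$ after $K$ steps, however ill-conditioned the constraints are. This order is attained (Theorem 2).

Several tools are borrowed. Lyapunov functions with memory are standard for delayed methods [3, 5]. We accumulate gradient errors as in [15] and treat a gradient at a shifted point as an inexact oracle as in [16]. Comparing the last iterate with earlier ones follows [17]. Beretta et al. [18] showed, for the subgradient method, that a dimension factor can replace the resulting logarithm. Quadratics with geometrically spaced eigenvalues appear in the lower bounds of [19].

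### 1.3 Paper Structure and Notations

Section 2 recalls standard facts. Sections 3 and 4 describe the problem and the algorithm. Section 5 states the results, Section 6 evaluates an example, and Section 7 concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbb I_{\mathcal S}$ for the indicator function of $\mathcal S$. For block vectors and positive weights $c_l,\sigma_i$, let $\langle u,w\rangle_c=\sum_l u_l^\top w_l/c_l$, with norm $\|\cdot\|_c$, and let $\|x\|_\sigma^2=\sum_i\sigma_i\|x_i\|^2$.

## 2 Preliminaries

### 2.1 Graph Theory

The network is an undirected graph on $\{1,\dots,N\}$. The set $\mathcal N_i$ consists of $i$ and its neighbours. A closed walk is a sequence of successively adjacent vertices that ends where it starts. In particular, $i\to l\to i$ is a closed walk for every edge.

### 2.2 Proximal Mapping and Fenchel Conjugate

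For a proper, closed, convex function $\varphi$, let
$$\mathrm{prox}^a_\varphi[u]=\arg\min_w\Big\{\varphi(w)+\tfrac1{2a}\|w-u\|^2\Big\},\qquad \varphi^\diamond(u)=\sup_w\{u^\top w-\varphi(w)\}.$$
The following facts are classical; see [20].

**Lemma 1.** Let $\mathcal K$ be a closed convex cone and $\mathcal K^*=\{\nu:\nu^\top\zeta\ge0\ \ \forall\zeta\in\mathcal K\}$. The proximal mapping of $\mathbb I_{\mathcal K}^\diamond$ is the projection onto $-\mathcal K^*$. If it sends $u$ to $-\nu$, then $\zeta=u+\nu$ lies in $\mathcal K$ and $\nu^\top\zeta=0$.

**Lemma 2.** We have $\varphi^{\diamond\diamond}=\varphi$. If $\varphi$ is $\sigma$-strongly convex, then $\nabla\varphi^\diamond(u)$ is the maximizer defining $\varphi^\diamond(u)$, and $\nabla\varphi^\diamond$ is $1/\sigma$-Lipschitz.

## 3 Problem Formulation

Agent $i$ controls $x_i\in\mathbb R^M$. Agent $l$ holds $A^{(l)}=[A^{(l)}_1,\dots,A^{(l)}_N]\in\mathbb R^{B\times NM}$ and $b^{(l)}\in\mathbb R^B$. The agents attempt to solve
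$$\textbf{(P1)}\qquad\min_x\ \sum_i\big(f_i(x_i)+g_i(x_i)\big)\quad\text{subject to}\quad A^{(l)}x=b^{(l)}\ \text{ for all }l.$$
Local constraints are included in $g_i$. Put $\Omega_i=\operatorname{dom}g_i$ and $\Omega=\prod_i\Omega_i$.

**Assumption 1.** The graph is connected, and $A_i^{(l)}=0$ unless $i\in\mathcal N_l$.

**Assumption 2.** Each $f_i:\mathbb R^M\to\mathbb R$ is $\sigma_i$-strongly convex, and each $g_i$ is proper, closed and convex.

As in [1], introduce slack variables $z_i$. Define the cost and the residuals by
$$H(x,z)=\sum_i\big(f_i(x_i)+g_i(z_i)\big),\qquad r_l(x,z)=\big(A^{(l)}x-b^{(l)},\ x_l-z_l\big).$$
Let $c_l>0$ be the base step-size of agent $l$.

**Assumption 3.** The violation $\sum_lc_l\|r_l(x,z)\|^2$ attains its minimum $\phi$ on $\mathbb R^{NM}\times\Omega$.

This holds if (P1) is feasible. It also holds if each $\Omega_i$ is compact or polyhedral, since the set of residuals is then closed. By strict convexity, all minimizers have the same residual $r^\circ$. For $\beta\in\mathbb R^{NM}$, consider
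$$\textbf{(P2)}\qquad H^\beta=\min_{x,z}\ \{H(x,z)-\beta^\top x:\ r(x,z)=r^\circ\}.$$
The constraint fixes $x-z$, so (P2) has a unique solution $(x^\beta,z^\beta)$. For $\beta=0$ we write $x^\circ$ and call it the *compromise*. If (P1) is feasible, then $r^\circ=0$ and $x^\circ$ solves (P1).

## 4 Dual Proximal Gradient Algorithm with Conflicting Constraints

### 4.1 Dual Problem

Let $\lambda_l=(\theta_l,\mu_l)$ be the multiplier of $r_l$. Define
$$C_{il}\lambda_l=-(A_i^{(l)})^\top\theta_l-\mathbf 1_{\{i=l\}}\mu_l,\qquad C_i\lambda=\sum_{l\in\mathcal N_i}C_{il}\lambda_l,\qquad q_l(\lambda_l)=\theta_l^\top b^{(l)}+g_l^\diamond(\mu_l).$$
The dual gap of (P2) is
$$G^\beta(\lambda)=H^\beta+\sup_{x,z}\big\{\beta^\top x-H(x,z)-\lambda^\top(r(x,z)-r^\circ)\big\}=H^\beta+P(\lambda)+Q(\lambda),\tag{1}$$
where $P(\lambda)=\sum_if_i^\diamond(C_i\lambda+\beta_i)$ and $Q(\lambda)=\sum_lq_l(\lambda_l)+\lambda^\top r^\circ$. The *drift* $v$ has blocks $v_l=c_lr_l^\circ$, so $\|v\|_c^2=\phi$.

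**Lemma 3.** Under Assumptions 1–3:

(i) $C_iv=0$ for all $i$, and $Q(\lambda+tv)\le Q(\lambda)$ for $t\ge0$.

(ii) $\inf G^\beta=0$.

(iii) If $\hat x_i=\nabla f_i^\diamond(C_i\lambda+\beta_i)$ for all $i$, then $\|\hat x-x^\beta\|_\sigma^2\le2G^\beta(\lambda)$.

The proof is given in Appendix A.

### 4.2 Asynchronous Algorithm

We allow *reading delays* $d_{il}(k)$ on multipliers and *return delays* $d'_{li}(k)$ on primal variables. Together they form a *schedule*.

**Algorithm 1.** Choose $\lambda(0)$ with $Q(\lambda(0))<\infty$. For $k=0,1,\dots$ and all $i,l$, compute
$$x_i(k)=\nabla f_i^\diamond\Big(\sum_{l\in\mathcal N_i}C_{il}\lambda_l(k-d_{il}(k))\Big),\tag{2}$$
$$\lambda_l(k+1)=\mathrm{prox}_{q_l}^{c_l\alpha_k}\big[\lambda_l(k)-c_l\alpha_ku_l(k)\big],\qquad u_l(k)=\sum_{i\in\mathcal N_l}C_{il}^\top x_i(k-d'_{li}(k)).\tag{3}$$

The agents do not need to know $r^\circ$, or even whether a conflict exists.

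**Assumption 4.** The delays are non-negative integers and refer to no negative time. For some $D\in\mathbb N$, all $k,i$ and all $l,j\in\mathcal N_i$,
$$d_{il}(k)\le D,\qquad d'_{li}(k)+d_{ij}(k-d'_{li}(k))\le D.$$

A schedule is *aligned* if $d_{il}(k)$ does not depend on $l\in\mathcal N_i$. It is a *broadcast* schedule if $d'_{li}(k)$ does not depend on $l\in\mathcal N_i$. Set $h_i=\|C_i\|^2/\sigma_i$ for broadcast schedules and $h_i=\sum_l\|C_{il}\|^2/\sigma_i$ otherwise.

**Assumption 5.** We have $1\ge\alpha_0\ge\alpha_1\ge\dots>0$ and $t_k:=\sum_{j<k}\alpha_j\to\infty$. For some $\gamma$ and all $l$,
$$c_l\sum_{i\in\mathcal N_l}h_i\le\gamma\le\frac1{2D+1}.$$

**Remark 1.** The asynchronous algorithm of [1] is the case $\alpha_k=1$, $d'=0$ and $d_{il}(k)=k-\tau(k)$. Its schedule is both aligned and broadcast. Its step-size rule $c_l(D+1)^2\sum_ih_i\le1$ implies Assumption 5.

### 4.3 Discussion on Delays

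Remove the drift by setting $y(k)=\lambda(k)-t_kv$. The argument of $\nabla f_i^\diamond$ in (2) becomes
$$\sum_lC_{il}y_l(k-d_{il}(k))+\beta_i(k),\qquad \beta_i(k):=\sum_lt_{k-d_{il}(k)}C_{il}v_l.\tag{4}$$
Thus agent $i$ acts as if its cost were $f_i(x_i)-\beta_i(k)^\top x_i$. Since $C_iv=0$, this *tilt* vanishes for aligned schedules. It also vanishes when there is no conflict.

Given a reference tilt $\beta$, define
$$\epsilon_{i,k}=\sigma_i^{-1/2}\max_{\max\{0,k-D\}\le j\le k}\|\beta_i(j)-\beta_i\|,\qquad\epsilon_k^2=\sum_i\epsilon_{i,k}^2.$$

## 5 Convergence Analysis and Discussion

Assumptions 1–5 hold throughout. Let $\Delta(k)=y(k+1)-y(k)$, with $\Delta(k)=0$ and $\alpha_k=\alpha_0$ for $k<0$. For a fixed reference $\beta$, put
$$W_k=\|\Delta(k)\|_c^2,\qquad S_k=\sum_{j=1}^DW_{k-j},\qquad R_k=\sum_{j=1}^D(D+1-j)W_{k-j},$$
$$G_k=G^\beta(\lambda(k)),\qquad F_k=G_k+\gamma R_k,\qquad\xi_k=\sqrt{W_k}+\sqrt{S_k}+\epsilon_k.$$

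**Lemma 4.** For any $w$, let $V_k=\frac12\|y(k)-w\|_c^2$. Then
$$\|x(k)-x^\beta\|_\sigma\le\sqrt{2G_k}+\sqrt{\gamma DS_k}+\epsilon_k,\tag{5}$$
$$F_{k+1}\le F_k-\frac{W_k}{8\alpha_k}-\frac\gamma2S_k+2\gamma\alpha_k\epsilon_k^2,\tag{6}$$
$$\alpha_k\big(G_{k+1}-G^\beta(w)\big)\le V_k-V_{k+1}+\alpha_k\xi_k\sqrt{2V_{k+1}}.\tag{7}$$
For broadcast schedules,
$$\alpha_k\big(F_{k+1}-G^\beta(w+t_{k+1}v)-17\epsilon_k^2\big)\le V_k-V_{k+1}+\frac8\gamma(F_k-F_{k+1}).\tag{8}$$
For every schedule, the reference $\beta=0$ gives
$$\epsilon_k\le\tfrac12D\alpha_{k-2D}\sqrt{\gamma\phi}.\tag{9}$$

The proof is given in Appendix B.

**Lemma 5.** For every schedule:

(i) If $\beta(k)=\beta$ for all large $k$, then $x(k)\to x^\beta$.

(ii) If $k\alpha_k^3\to0$, then $x(k)\to x^\circ$. If $k\alpha_k^3$ is bounded, then $x(k)$ is bounded.

The proof is given in Appendix C.

An *instance* means a choice of costs, constraints, base step-sizes and initial point that satisfies the assumptions. We first treat constant step-sizes.

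**Theorem 1.** Let $\alpha_k=1$. Fix the graph, $M$, $B$ and a schedule, and let $s_{il}(k)=d_{il}(k)-d_{ii}(k)$.

(i) The sequence $x(k)$ converges on every instance if and only if each $s_{il}(k)$ eventually equals a constant $s_{il}$. The limit is then $x^\beta$, where
$$\beta_i=\sum_{l\in\mathcal N_i}s_{il}\,c_l\,(A_i^{(l)})^\top\big(A^{(l)}x^\circ-b^{(l)}\big).\tag{10}$$

(ii) It converges to $x^\circ$ on every instance if and only if, in addition, the numbers $s_{il}$ sum to zero along every closed walk.

The proof is given in Appendix D.

**Remark 2.** The algorithm of [1] therefore converges to the compromise. Suppose that its delay is eventually a constant $D\ge1$, and that each agent tries to improve it by reading its *own* multiplier without delay. Then $s_{il}+s_{li}=2D$, and the limit is biased on some instances. Fresher information turns a correct limit into an incorrect one.

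When the tilt keeps changing, broadcast schedules still control the error.

**Theorem 2.** Consider broadcast schedules, with reference $\beta=0$ and $G=G^0$. Let $\epsilon=\sup_k\epsilon_k$, so that $\epsilon^2\le\gamma D^2\phi/4$. Put
$$m_K=\min\{2NM+1,\ \log_2(1+\gamma t_K)\},\qquad \Lambda_K=\inf_w\Big\{G(w)+\frac{\frac12\|\lambda(0)-w\|_c^2+\frac8\gamma G(\lambda(0))}{t_K}\Big\}.$$

(i) For all $K\ge1$,
$$\|x(K+D)-x^\circ\|_\sigma^2\le12\Lambda_K+408(m_K+2)\epsilon^2.\tag{11}$$
Here $\Lambda_K\to0$, and $\Lambda_K=O(1/t_K)$ if $G$ has a minimizer.

(ii) Let $N\ge4$ be a power of two, $D\ge1$, $0<\gamma\le1/(2D+1)$, $K\ge16/\gamma$ and $\alpha_k=1$. On the complete graph there are a quadratic instance with $M=1$ and a broadcast schedule such that $\Lambda_K=0$, $\epsilon^2=\gamma D^2\phi/8>0$ and
$$\|x(K+D)-x^\circ\|_\sigma^2\ge\frac{\epsilon^2}{18}\min\big\{N-2,\ \lfloor\log_2(\gamma K/8)\rfloor\big\}.$$
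The schedule can be chosen so that this error recurs infinitely often.

The proof is given in Appendix E.

The main result determines how fast the step-sizes must decay. Call $(\alpha_k)$ *safe* for a class of schedules if $x(k)\to x^\circ$ for every network, every instance and every schedule in that class.

**Theorem 3.** Let $(\alpha_k)$ be as in Assumption 5.

(i) It is always safe for aligned schedules.

(ii) It is safe for broadcast schedules if and only if $\alpha_k\to0$.

(iii) It is safe for all schedules if and only if $k\alpha_k^3\to0$. Moreover, $x(k)$ is bounded for all networks, instances and schedules if and only if $k\alpha_k^3$ is bounded.

One three-agent instance and one schedule with $D=2$ witness both necessity claims in (iii), for all sequences $(\alpha_k)$. Its right-hand sides and base step-sizes can be arbitrarily small.

The proof is given in Appendix F.

**Remark 3.** The exponent has a simple explanation. By (9), the tilt has size about $\alpha_k$. When different recipients see different versions of $x_i$, it can act as an error of that size in the right-hand sides. As in iterative regularization [12], such an error grows with the running time, here by a factor $\sqrt{t_k}$. For $\alpha_k=k^{-p}$ with $p<1$, the product $\alpha_k\sqrt{t_k}$ has order $\sqrt{k\alpha_k^3}$.

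## 6 Numerical Result

We evaluate the limits in Theorem 1 for the market of [1, Section 6], using the quadratic branch of each utility. The values come from the optimality conditions of (P2), not from a simulation.

Let $a=(1,1,-1,-1,-1)$, and take the scalings $T=(1,2,-1,1,-1)$ used in [1]. Agent $l$ holds $T_la^\top x=T_l\ell_l$, where $\ell=(0,7,12,0,0)$ lists the agents' estimates of transmission losses. With equal step-sizes, the compromise satisfies
$$a^\top x=\frac{\sum_lT_l^2\ell_l}{\sum_lT_l^2}=5,\qquad x^\circ\approx(0,\ 150,\ 47.3,\ 47.5,\ 50.2).$$
The plain mean of the estimates is $3.8$. The scalings, which do not affect the solution of a consistent problem, have become voting weights.

Now take $D=10$ and $c_l=2\times10^{-5}$, which satisfy Assumption 5. Uniform delays lead to $x^\circ$. With the fresher schedule of Remark 2, formula (10) gives $\beta=2\times10^{-4}(-5,8,-7,5,5)$. The permanent offset is $x^\beta-x^\circ\approx10^{-3}(0,0,-9.76,6.90,2.86)$.

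## 7 Conclusion

Under conflicting interpretations, the pattern of the delays matters as well as their size. Aligned reads need no step-size decay, broadcast schedules need $\alpha_k\to0$, and arbitrary bounded delays need exactly $\alpha_k=o(k^{-1/3})$. Our model has all agents update at every instant with a common factor $\alpha_k$. We have not optimized the constants in (11), and its dimension factor is shown to be sharp only for $M=1$.

## Appendix A. Proof of Lemma 3

The optimality condition for $r^\circ$ is
$$v^\top\big(r(x,z)-r^\circ\big)\ge0\qquad\text{for all }x\in\mathbb R^{NM},\ z\in\Omega.\tag{12}$$
The left side is affine in $x_i$ with slope $-C_iv$, so $C_iv=0$. Hence $P$ is invariant along $v$. By (1) and (12), $G^\beta$ is non-increasing along $v$. This proves (i).

Consider the convex function $\psi(u)=\inf\{H(x,z)-\beta^\top x:r(x,z)=r^\circ+u\}$. For bounded $u$, the difference $x-z$ is bounded. Since $f_i$ is strongly convex and $g_i$ has an affine minorant, an upper bound on the objective then confines $(x,z)$ to a bounded set. Taking cluster points shows that $\psi$ is closed and never equals $-\infty$. Also $\psi(0)=H^\beta$ and $G^\beta(\lambda)=\psi(0)+\psi^\diamond(-\lambda)$. Thus $\psi^{\diamond\diamond}(0)=\psi(0)$ gives (ii).

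Finally, fix $z=z^\beta$ in (1). The expression in braces is $1$-strongly concave in $x$ for $\|\cdot\|_\sigma$. It is maximized at $\hat x$ and equals $-H^\beta$ at $x^\beta$. This gives (iii). ∎

## Appendix B. Proof of Lemma 4

Let $|w|_i^2=h_i\sum_{l\in\mathcal N_i}\|w_l\|^2$. By the definition of $h_i$ and Assumption 5,
$$\|C_iw\|\le\sqrt{\sigma_i}\,|w|_i,\qquad\sum_i|w|_i^2\le\gamma\|w\|_c^2.\tag{13}$$
By Lemma 2, $P$ is therefore $\gamma$-smooth for $\|\cdot\|_c$.

*Proof of (9).* The coefficients $t_{j-d_{il}(j)}$ in $\beta_i(j)$ lie in an interval of length at most $D\alpha_{j-D}$. Since $C_iv=0$, we may subtract its midpoint from each of them. Hence $\|\beta_i(j)\|\le\frac12D\alpha_{j-D}\sqrt{\sigma_i}|v|_i$. Take the maximum over $j$, sum the squares and use (13).

*Proof of (5).* Let $\hat x_i=\nabla f_i^\diamond(C_iy(k)+\beta_i)$. Let $j$ be $k$ or one of the times $k-d'_{li}(k)$. By (4) and Assumption 4,
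$$x_i(j)=\nabla f_i^\diamond\big(C_i\tilde y+\beta_i(j)\big),\tag{14}$$
where each block of $\tilde y$ is a block of $y$ from a time in $[k-D,k]$. Put $\pi_i^2=D\sum_{n=1}^D|\Delta(k-n)|_i^2$. Blockwise Cauchy–Schwarz gives $|y(k)-\tilde y|_i\le\pi_i$. Thus
$$\sqrt{\sigma_i}\,\|x_i(j)-\hat x_i\|\le\pi_i+\epsilon_{i,k},\qquad\sum_i\pi_i^2\le\gamma DS_k.\tag{15}$$
Taking $j=k$ and using Lemma 3(iii) proves (5).

*Two auxiliary inequalities.* Write $u=u(k)$. For any vector $p$,
$$(\nabla P(y(k))-u)^\top p=\sum_i\sum_{l\in\mathcal N_i}\big(\hat x_i-x_i(k-d'_{li}(k))\big)^\top C_{il}p_l.$$
The inner sum has modulus at most $(\pi_i+\epsilon_{i,k})|p|_i$. For broadcast schedules, this follows by factoring out the common difference and using (13) and (15). Otherwise it follows from (15) and $\sum_l\|C_{il}p_l\|\le\sqrt{\sigma_i}|p|_i$. Hence
$$|(\nabla P(y(k))-u)^\top p|\le\big(\sqrt{\gamma DS_k}+\epsilon_k\big)\sqrt\gamma\,\|p\|_c.\tag{16}$$
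Next, $\lambda_l(k+1)-\lambda_l(k)=\Delta_l(k)+c_l\alpha_kr_l^\circ$. So (3) says that the vector with blocks $-u_l-\Delta_l(k)/(c_l\alpha_k)$ belongs to $\partial Q(\lambda(k+1))$. Therefore
$$Q(\lambda(k+1))\le Q(w+t_{k+1}v)+u^\top(w-y(k+1))+\frac{V_k-V_{k+1}-W_k/2}{\alpha_k}.\tag{17}$$

*Proof of (6).* Take $w=y(k)$ in (17). Lemma 3(i), smoothness of $P$ and (16) give
$$G_{k+1}\le G_k-\frac{W_k}{\alpha_k}+\frac\gamma2W_k+\gamma\sqrt{DS_kW_k}+\epsilon_k\sqrt{\gamma W_k}.$$
The last two terms sum to at most $\frac\gamma2(S_k+DW_k)+\frac{W_k}{8\alpha_k}+2\gamma\alpha_k\epsilon_k^2$. Add $\gamma(R_{k+1}-R_k)=\gamma(DW_k-S_k)$ and use $\gamma(3D+1)/2\le3/(4\alpha_k)$.

*Proof of (7).* Add $P(y(k+1))\le P(w)+\nabla P(y(k+1))^\top(y(k+1)-w)$ to (17). By smoothness and (16), the gradient terms sum to at most
$$\big(\gamma\sqrt{W_k}+\gamma\sqrt{DS_k}+\sqrt\gamma\,\epsilon_k\big)\sqrt{2V_{k+1}}\le\xi_k\sqrt{2V_{k+1}}.$$
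Now apply Lemma 3(i).

*Proof of (8).* For a broadcast schedule, $u=\sum_iC_i^\top\nabla f_i^\diamond(a_i)$, where $a_i$ is a single argument of the form in (14). Smoothness and convexity at $a_i$ give, for all $p,p'$,
$$f_i^\diamond(p)\le f_i^\diamond(p')+\nabla f_i^\diamond(a_i)^\top(p-p')+\frac{\|p-a_i\|^2}{2\sigma_i}.$$
Take $p=C_iy(k+1)+\beta_i$ and $p'=C_iw+\beta_i$, and sum over $i$. The quadratic terms total at most
$$\gamma(D+1)(W_k+S_k)+\epsilon_k^2\le W_k+S_k+\epsilon_k^2.$$
Add (17) and $\gamma R_{k+1}\le\frac12(W_k+S_k)$ to obtain
$$F_{k+1}-G^\beta(w+t_{k+1}v)\le\frac{V_k-V_{k+1}}{\alpha_k}+W_k+\frac32S_k+\epsilon_k^2.$$
By (6), $\alpha_k(W_k+\frac32S_k)\le\frac8\gamma(F_k-F_{k+1})+16\alpha_k\epsilon_k^2$. This proves (8). ∎

## Appendix C. Proof of Lemma 5

Let $E_K=\sum_{k<K}\alpha_k\xi_k$. We first show that
$$E_K=o(\sqrt{t_K})\quad\text{and}\quad t_k\epsilon_k^2=o(1)\tag{18}$$
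imply $x(k)\to x^\beta$.

Fix $w$ with $G^\beta(w)<\infty$, and let $Y_K=\max_{k\le K}\sqrt{2V_k}$. Summing (7) up to a maximizing index gives $\frac12Y_K^2\le V_0+t_KG^\beta(w)+E_KY_K$. Hence $Y_K=O(\sqrt{t_K})$. Summing (7) over $k<K$ now gives
$$\sum_{k<K}\alpha_kG_{k+1}\le V_0+t_KG^\beta(w)+O(E_K\sqrt{t_K}).$$
By (6),
$$\sum_{k<K}(W_k+S_k)=O\Big(1+\sum_{k<K}\alpha_k\epsilon_k^2\Big).\tag{19}$$
This is $o(t_K)$ because $\epsilon_k\to0$. Since $R_{k+1}\le D(W_k+S_k)$, the averages $\bar F_K=t_K^{-1}\sum_{k<K}\alpha_kF_{k+1}$ satisfy $\limsup\bar F_K\le G^\beta(w)$. By Lemma 3(ii), $\bar F_K\to0$.

The indices $s\le K$ with $t_s\ge t_K/2$ carry at least half the weight in $\bar F_K$. One of them therefore has $F_s\le2\bar F_K$. Since $t_K-t_s\le t_s$, inequality (6) yields
$$F_K\le2\bar F_K+2\gamma\sup_{k\ge s}t_k\epsilon_k^2\longrightarrow0.$$
As $G_k\le F_k$ and $\gamma S_k\le F_k$, (5) gives $x(k)\to x^\beta$. If (18) holds only with $O$ in place of $o$, the same inequalities show that $\bar F_K$, $F_K$ and $x(K)$ are bounded.

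(i) Here $\epsilon_k=0$ eventually, so $\sum_k\xi_k^2<\infty$ by (19). For each fixed $n$, Cauchy–Schwarz gives $E_K\le E_n+\sqrt{t_K}\,(\sum_{k\ge n}\xi_k^2)^{1/2}$. Thus (18) holds.

(ii) Take $\beta=0$. If $\alpha_k=o(k^{-1/3})$, then $t_k=O(k^{2/3})$, and (9) gives $\alpha_k+\epsilon_k=o(t_{k+1}^{-1/2})$. Moreover,
$$\sum_{k<K}\alpha_kt_{k+1}^{-1/2}\le2\sqrt{t_K}.\tag{20}$$
So the sums of $\alpha_k^2$, $\alpha_k\epsilon_k$ and $\alpha_k\epsilon_k^2$ over $k<K$ are $o(\sqrt{t_K})$. By (19), so is the sum of $W_k+S_k$. Cauchy–Schwarz gives $E_K=o(\sqrt{t_K})$, and (18) holds. If $\alpha_k=O(k^{-1/3})$, every estimate holds with $O$. ∎

## Appendix D. Proof of Theorem 1

*Sufficiency.* Since $t_k=k$ and $C_iv=0$, we have $\beta_i(k)=-\sum_ls_{il}(k)C_{il}v_l$. This eventually equals (10), and Lemma 5(i) applies.

If all closed-walk sums vanish, then $s_{il}=p_l-p_i$ for some numbers $p_i$. Write $v_l=(v_l^\theta,v_l^\mu)$. Using $C_iv=0$ again,
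$$\beta^\top x=\sum_lp_l\big((v_l^\theta)^\top A^{(l)}x+(v_l^\mu)^\top x_l\big).$$
On the set $\{r(x,z)=r^\circ,\ z\in\Omega\}$, both $A^{(l)}x$ and $x_l-z_l$ are constant. Varying only $z_l$ in (12) shows that $z_l$ maximizes $(v_l^\mu)^\top z_l$ over $\Omega_l$, so this quantity is constant too. Hence $\beta^\top x$ is constant on that set, and $x^\beta=x^\circ$.

*Necessity.* Take $f_i=\frac12\|\cdot\|^2$, $g_i=0$, $\lambda(0)=0$ and a common admissible $c_l=c$. Then $\mu(k)=0$. We use one coordinate of each $x_i$ and one constraint row per agent. All other constraint data are zero.

For (i), fix adjacent agents $i,l$. Let agent $i$ hold $x_i=1$ and agent $l$ hold $x_i=-1$. For later use we allow general $\alpha_k$. Then $v_i^\theta=-c$, $v_l^\theta=c$, and
$$\beta_i(k)=c\big(t_{k-d_{ii}(k)}-t_{k-d_{il}(k)}\big).$$
Suppose $x_i(k)\to\bar x$. By (3), $\theta_i(k)=c(\bar x-1)t_k+o(t_k)$ and $\theta_l(k)=c(\bar x+1)t_k+o(t_k)$. Then (2) gives $x_i(k)=-2c\bar xt_k+o(t_k)$, so $\bar x=0$. Thus $\Delta(k)\to0$, and (4) gives $x_i(k)=C_iy(k)+\beta_i(k)+o(1)$. Taking differences,
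$$\beta_i(k+1)-\beta_i(k)\to0.\tag{21}$$
When $\alpha_k=1$, we have $\beta_i(k)=cs_{il}(k)$. The integers $s_{il}(k)$ are therefore eventually constant.

For (ii), suppose some closed walk has a nonzero sum. Splitting it at repeated vertices gives a closed walk $i_1\to\dots\to i_n\to i_{n+1}=i_1$ through $n\ge2$ distinct vertices with sum $\Sigma\ne0$. Let agent $i_{j+1}$ hold $x_{i_j}-x_{i_{j+1}}=-1$. These residuals sum to $n$, so the violation is least exactly when all the $x_{i_j}$ are equal. Hence $x^\circ=0$, and (10) gives $\beta_{i_j}=cs_{i_ji_{j+1}}$. By (i), each $x_{i_j}(k)$ tends to $c\Sigma/n\ne0$. ∎

## Appendix E. Proof of Theorem 2

**(i)** Fix integers $0\le n<K$ and a number $\delta>17\sup_{k\ge n}\epsilon_k^2$. Let $F_{\min}=\min_{n<k\le K}F_k$. Summing (8) and using Lemma 3(i) gives, for every $w$,
$$F_{\min}\le\delta+G(w)+\frac{V_n+8F_n/\gamma}{t_K-t_n}.\tag{22}$$
We claim that
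$$F_K\le F_{\min}+2\delta(m_K+1).\tag{23}$$

Let $n<n_1\le n_2<K$ and take $w=y(n_1)$. For $k\ge n_2$, Lemma 3(i) gives $G(w+t_{k+1}v)\le G_{n_1}\le F_{n_1}$. Summing (8) yields
$$\sum_{k=n_2}^{K-1}\alpha_k(F_{k+1}-F_{n_1}-\delta)+\frac8\gamma(F_K-F_{n_2})\le\frac12\|y(n_2)-y(n_1)\|_c^2-\frac12\|y(K)-y(n_1)\|_c^2.\tag{24}$$
Put $m=\lfloor(F_K-F_{\min})/(2\delta)\rfloor$. It suffices to show $m\le m_K$, and we may assume $m\ge1$. For $1\le j\le m$, let $L_j=F_K-2\delta j$, and let $k_j$ be the last index in $(n,K]$ with $F_{k_j}\le L_j$. Then $k_m\le\dots\le k_1<K$. Set $T_j=t_K-t_{k_j}$ and $p_j=y(k_j)-y(K)$.

Taking $n_1=n_2=k_j$ in (24) gives
$$\frac12\|p_j\|_c^2+\frac{16\delta j}\gamma+\sum_{k=k_j}^{K-1}\alpha_k(F_{k+1}-L_j)\le\delta T_j.\tag{25}$$
Every summand is positive. For $j\ge2$ and $k\ge k_{j-1}$, we have $F_{k+1}-L_j>2\delta$. Hence $T_1\ge16/\gamma$ and $T_j\ge2T_{j-1}$. Since $T_m\le t_K$, this gives $m\le\log_2(\gamma t_K)$.

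For $j'>j$, take $n_1=k_{j'}$ and $n_2=k_j$ in (24). Its left side is at least $\delta T_j$, so
$$\delta T_j\le\tfrac12\|p_j\|_c^2-\langle p_j,p_{j'}\rangle_c.$$
By (25), $\langle p_j,p_{j'}\rangle_c<0$.

In a broadcast schedule, all updates at time $k$ use one primal vector $\tilde x$. The $\theta$-part of $\Delta(k)$ then has blocks $\alpha_kc_lA^{(l)}(\tilde x-x^\circ)$, so it lies in a fixed space of dimension at most $NM$. The $\mu$-part has dimension $NM$. A Euclidean space of dimension at most $2NM$ contains at most $2NM+1$ vectors with pairwise negative inner products. Thus $m\le2NM+1$, and (23) follows.

Take $n=0$ and let $\delta\downarrow17\epsilon^2$ to get $F_K\le\Lambda_K+17(2m_K+3)\epsilon^2$. Summing (6) over $K\le k<K+D$ and using $\gamma D\le\frac12$ gives $\gamma DS_{K+D}\le4(F_K-F_{K+D})+4\epsilon^2$. Hence (5) yields
$$\|x(K+D)-x^\circ\|_\sigma^2\le3\big(2F_{K+D}+\gamma DS_{K+D}+\epsilon^2\big)\le12F_K+15\epsilon^2.$$
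This implies (11). The claims about $\Lambda_K$ follow from Lemma 3(ii).

**(ii)** Let $m$ be the minimum in the statement. Choose rows $\omega_1,\dots,\omega_m\in\{\pm1\}^N$ of a Hadamard matrix that are orthogonal to each other and to $\mathbf 1$. Put
$$T_j=2^j\lceil4/\gamma\rceil\quad(0\le j\le m),\qquad a_j^2=\frac4{\gamma T_j}\le2^{-j},\qquad c_l=c=\frac\gamma{4N}.$$
Take $f_i=\frac12x_i^2$, $g_i=0$, $\lambda(0)=0$ and $\rho>0$. Agents 1 and 2 hold $\mathbf 1^\top x=\rho$ and $\mathbf 1^\top x=-\rho$. Agent $j+2$ holds $a_j\omega_j^\top x=0$ for $1\le j\le m$, and the others hold $0=0$. Then $h_i\le4$, so Assumption 5 holds. Also $x^\circ=0$, $\phi=2c\rho^2$ and $G(0)=0$, so $\Lambda_K=0$.

Let $I_j=[K+D-T_j,\ K+D-T_{j-1})$. Since $T_m\le K$, these intervals lie in $[D,\infty)$. For $k\in I_j$, set $(d_{i1}(k),d_{i2}(k))$ to $(0,D)$ if $\omega_{j,i}=1$ and to $(D,0)$ otherwise. All other delays are zero.

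Put $\eta=cD\rho$ and $\psi_j=a_j\theta_{j+2}$. The tilt is $\beta(k)=\eta\omega_j$ on $I_j$ and zero elsewhere, so $\epsilon^2=N\eta^2=\gamma D^2\phi/8$. By induction, $\mathbf 1^\top x(k)=0$, $\theta_2(k)=-\theta_1(k)=c\rho k$, and
$$x(k)=\beta(k)-\sum_j\psi_j(k)\omega_j,\qquad\psi_j(k+1)=\Big(1-\frac1{T_j}\Big)\psi_j(k)+\frac\eta{T_j}\mathbf 1_{\{k\in I_j\}}.$$
Thus $\psi_j(K+D)=\eta\kappa_j(1-\kappa_j)$, where $\kappa_j=(1-1/T_j)^{T_j/2}\in[1/2,e^{-1/2}]$. It follows that
$$\|x(K+D)\|^2\ge(0.238)^2\,mN\eta^2\ge m\epsilon^2/18.$$
Repeating the schedule with period $K+D$ only adds non-negative terms to each $\psi_j$. The bound then holds at every multiple of the period. ∎

## Appendix F. Proof of Theorem 3

**(i)** Aligned schedules have $\beta(k)=0$, so Lemma 5(i) applies.

**(ii)** By (22), (23) and Lemma 3(ii), for every $n$,
$$\limsup_KF_K\le17(4NM+5)\sup_{k\ge n}\epsilon_k^2.$$
If $\alpha_k\to0$, then (9) gives $F_K\to0$, and (5) gives $x(K)\to x^\circ$.

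Conversely, use the instance leading to (21), with $d_{il}(k)=k\bmod2$ and all other delays zero. Then $\beta_i(2j)=0$ and $\beta_i(2j+1)=c\alpha_{2j}$. Convergence forces $\alpha_k\to0$.

**(iii)** Both sufficiency claims are Lemma 5(ii). We prove necessity in four steps.

*Step 1: the instance.* Take three mutually adjacent agents, $M=3$, $B=2$, $f_i=\frac12\|\cdot\|^2$, $\lambda(0)=0$, any admissible $c_l=c$, and any $\rho>0$. Let
$$\mathcal K=\{\zeta:\zeta_1,\zeta_2\ge0,\ \zeta_3^2\le\zeta_1\zeta_2\},\qquad\text{so that}\qquad\mathcal K^*=\{\nu:\nu_1,\nu_2\ge0,\ \nu_3^2\le4\nu_1\nu_2\}.$$
Set $g_1=\mathbb I_{\mathcal K}$, $g_2=\mathbb I_{-\mathcal K}$ and $g_3=0$. With unit vectors $e_1,e_2,e_3$, and unused rows set to zero, the interpretations are:

- Agent 1: $e_3^\top(x_1+x_2)=-\rho$.
- Agent 2: $e_3^\top(x_1+x_2)=\rho$.
- Agent 3: $e_1^\top(x_1-x_2)=-2\rho$ and $e_3^\top(x_1-x_2)=0$.

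The first two equations contribute at least $2c\rho^2$ to the violation. For $z\in\Omega$, the three numbers
$$e_1^\top(x_1-x_2)+2\rho,\qquad e_1^\top(z_1-x_1),\qquad e_1^\top(x_2-z_2)$$
sum to at least $2\rho$, so they contribute at least $4c\rho^2/3$. Equality forces $e_1^\top x_1=-e_1^\top x_2=-2\rho/3$. The total $10c\rho^2/3$ is attained at $z=0$, $x_1=-x_2=-\frac23\rho e_1$, $x_3=0$, and this $x$ has least norm among the minimizers. Thus Assumption 3 holds and $x_1^\circ=-\frac23\rho e_1$.

*Step 2: the schedule.* At times $2j$ and $2j+1$, all multipliers are read as of time $2j$, with one exception: agents 1 and 2 always read each other's multipliers without delay. In the updates at $k\in\{2j+1,2j+2\}$, agents 1 and 2 use $x(2j)$, while agent 3 uses $x(2j+1)$. At $k=0$ everyone uses $x(0)$. Assumption 4 holds with $D=2$.

*Step 3: the reduced dynamics.* Let $\nu=-\mu_1$. Let $\vartheta\in\mathbb R^3$ carry the two entries of $\theta_3$ in positions 1 and 3, with zero in position 2. Put $\chi=\nu-\vartheta$. Subscripts on $\nu,\vartheta,\chi,\zeta,Z$ denote coordinates.

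Induction on (2) and (3) gives $\theta_1(k)=-\theta_2(k)=c\rho t_k$ in the row used, $\mu_2=-\mu_1$, $x_2=-x_1$ and $x_3=\mu_3=0$. It also gives
$$x_1(2j)=\chi(2j),\qquad x_1(2j+1)=\chi(2j)+c\rho\alpha_{2j}e_3.$$
For $k\in\{2j+1,2j+2\}$, put $\tau_k=2j$ and $\eta_k=c\rho\alpha_{2j}$. Put $\tau_0=\eta_0=0$. By (3) and Lemma 1,
$$\vartheta(k+1)=\vartheta(k)+2c\alpha_k\big[(\chi_1(\tau_k)+\rho)e_1+(\chi_3(\tau_k)+\eta_k)e_3\big],$$
$$\nu(k+1)=\nu(k)-c\alpha_k\chi(\tau_k)+\zeta(k),$$
where $\zeta(k)\in\mathcal K$, $\nu(k+1)\in\mathcal K^*$ and $\nu(k+1)^\top\zeta(k)=0$.

Let $Z(K)=\sum_{k<K}\zeta(k)\in\mathcal K$ and $J_K=\sum_{k<K}\alpha_k\eta_k$. Summing the recursions gives
$$Z_1(K)=\tfrac32\nu_1(K)-\tfrac12\chi_1(K)-c\rho t_K,\tag{26}$$
$$Z_2(K)=\chi_2(K)+c\sum_{k<K}\alpha_k\chi_2(\tau_k),\tag{27}$$
$$Z_3(K)=\tfrac32\nu_3(K)-\tfrac12\chi_3(K)-cJ_K.\tag{28}$$

*Step 4: consequences of boundedness and of convergence.* Suppose $x(k)$ is bounded, so that $\chi(2j)$ is bounded. Since projections are nonexpansive, $\|\nu(k+1)-\nu(k)\|\le c\alpha_k\|\chi(\tau_k)\|$. The increments of $\nu$, $\vartheta$ and $\chi$ are therefore $O(\alpha_k)$. Hence $\chi$ is bounded and $\nu_1(k)=O(t_k)$. On the other hand, (26) and $Z_1\ge0$ give $\nu_1(k)\ge\frac23c\rho t_k-O(1)$. Since $\nu_2=\chi_2$ and $\nu\in\mathcal K^*$,
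$$|\nu_3(k)|=O\big(\sqrt{t_k\,\chi_2(k)}\big).\tag{29}$$

Write $\nu=\nu(k+1)$ and $\zeta=\zeta(k)$. Orthogonality gives $\nu_1\zeta_1\le|\nu_3||\zeta_3|$, and so
$$\nu_1\zeta_3^2\le\nu_1\zeta_1\zeta_2\le|\nu_3||\zeta_3|\zeta_2.$$
For large $k$ it follows that
$$|\zeta_3(k)|\le C\sqrt{\chi_2(k+1)}\;t_{k+1}^{-1/2}\,\zeta_2(k),\tag{30}$$
with $C$ independent of $k$. By (27), the partial sums of $\zeta_2(k)\ge0$ are at most a constant times those of $\alpha_k$. Summation by parts and (20) give
$$\sum_{k<K}t_{k+1}^{-1/2}\zeta_2(k)=O(\sqrt{t_K}).$$
Together with (28)–(30), this shows that $J_K=O(\sqrt{t_K})$. If $\chi_2(k)\to0$, it shows that $J_K=o(\sqrt{t_K})$.

Monotonicity of $(\alpha_k)$ gives $J_K\ge c\rho\,\alpha_K(t_K-\alpha_0)$ and $t_K\ge K\alpha_K$. Hence
$$K\alpha_K^3\le\alpha_K^2t_K=O(J_K^2/t_K).$$
Boundedness of $x(k)$ therefore forces $K\alpha_K^3=O(1)$.

Finally, suppose $x(k)\to x^\circ$. Then $x(k)$ is bounded, so $\alpha_k\to0$ by what was just proved. Also $\chi_2(2j)\to e_2^\top x_1^\circ=0$. The increments of $\chi$ are $O(\alpha_k)$, so $\chi_2(k)\to0$ along all $k$. Thus $J_K=o(\sqrt{t_K})$ and $K\alpha_K^3\to0$. ∎
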